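# Hidden Communities in a Pairwise Strategic Network Formation Model: Statistical and Computational Limits of Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well latent groups can be recovered in the network formation game of Hoshino (2020). The network is dense, the groups are few, large and separated by fixed gaps, and equilibrium selection is unrestricted. We impose a quadratic identification margin that strengthens his unique-maximizer condition. First, we construct probit models in which every estimator misclassifies at least of order $\ln n$ of the $n$ agents, so uniform consistency and exact recovery can fail. Second, under the planted clique conjecture, no polynomial-time estimator makes only $o(\sqrt n)$ errors in all such models. Under the same conjecture, none is always equivalent to the oracle estimator of the strategic effect. Finally, we give upper bounds for all bounded covariate designs satisfying the margin condition. Time $n^{O(\ln n)}$ suffices for $O(\ln n)$ errors and oracle equivalence. In the probit case, polynomial time suffices for $n^{1/2+\varepsilon}$ errors.

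## 1 Introduction

Grouping is a common remedy for the incidental parameter problem. If individual effects take a few well-separated values, one expects to classify every agent correctly and then estimate as though the groups were known (e.g., Bonhomme and Manresa, 2015; Wang and Su, 2021).

Network models with individual effects come in two kinds. The first specifies the whole distribution of each dyad. For these models, uniform consistency of the effects is established (Graham, 2017; Yan et al., 2019), and recent work covers reciprocity in sparse networks (Feng et al., 2026; Yan, Li and Zhang, 2026). The second allows multiple equilibria, and work on it has largely concerned testing and identification (Pelican and Graham, 2020; Gao, Li and Xu, 2026).

Hoshino (2020) brings grouping to a model of the second kind. Following Bresnahan and Reiss (1990) and Berry (1992), he uses only one-way links, which do not depend on equilibrium selection. He sets aside the full maximum likelihood (ML) estimator as computationally demanding and proposes a three-step substitute. His theorems assert uniform consistency, exact group recovery, and equivalence to the oracle that knows the groups. He leaves open how identification of individual effects is related to recovery of groups.

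In this paper, we determine how far such conclusions can hold. With normal shocks, one-way links reveal only the absolute value of a dyad's centered average payoff index. An agent whose sender and receiver effects are both lowered by a suitable amount therefore looks unchanged to ordinary partners. The change shows only when two such agents meet. These agents can all belong to large sender groups and large receiver groups, because only the *intersection* of the two groups needs to be small.

Let $D_n$ be the smallest expected log-likelihood loss from mislabeling one agent. For probit models satisfying Assumptions 2.1–2.3 below, which include a quadratic identification margin, we obtain the following picture.

| Size of $D_n$ | Exact recovery in the worst case |
|---|---|
| at most $c\ln n$ | impossible |
| $\ln n\ll D_n\ll\sqrt n$ | possible in time $n^{O(\ln n)}$; impossible in polynomial time under the planted clique conjecture |
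| at least $n^{1/2+\varepsilon}$ | possible in polynomial time |

Under the same assumptions, the full ML estimator is equivalent to the oracle whatever the size of $D_n$. If the conjecture holds, no polynomial-time substitute has this property.

The scales $\ln n$ and $\sqrt n$ are familiar from planted subgraph problems (Alon, Krivelevich and Sudakov, 1998; Chen and Xu, 2016). Statistical lower bounds by reduction from planted clique go back to Berthet and Rigollet (2013). Our edge-by-edge map is a simple case of those in Hajek, Wu and Xu (2015) and Brennan, Bresler and Huleihel (2018). To our knowledge, three things are new: the presence of this problem in a regular additive-effects game with large groups, its consequence for the structural parameter, and the upper bounds for that game. We credit the algorithmic tools in Section 4.

**Organization of the paper:** Section 2 describes the model. Sections 3 and 4 give the lower and upper bounds, and Section 5 concludes. The proofs are in the Appendix.

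**Notation:** The prefix H refers to the numbering in Hoshino (2020). The positive constants $c,C$ may change between lines. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathrm{KL}$ for Kullback–Leibler divergence, and w.p.a.1 for "with probability approaching one."

## 2 Model Setup and Identification

### 2.1 The pairwise game

Let $\pi_{ij}=Z_{ij}^\top\beta+A_i+B_j$. Each dyad plays a pure-strategy Nash equilibrium of
$$g_{ij}=\mathbf 1\{\pi_{ij}+\alpha g_{ji}\ge\epsilon_{ij}\},\qquad g_{ji}=\mathbf 1\{\pi_{ji}+\alpha g_{ij}\ge\epsilon_{ji}\},\qquad \alpha>0 .$$
The shock pairs are i.i.d. across dyads, with exchangeable distribution function $H(\cdot,\cdot;\rho)$. Multiplicity arises only between $(0,0)$ and $(1,1)$, and it may be resolved in any way.

Put $y_{ij}=g_{ij}(1-g_{ji})$. The three-valued variables $Y_{ij}=(y_{ij},y_{ji})$, $i<j$, are independent, and
$$\Pr(y_{ij}=1)=\Pr(\epsilon_{ij}\le\pi_{ij},\ \epsilon_{ji}>\pi_{ji}+\alpha).$$
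Write $\theta=(\beta,\alpha,\rho)$ and $\gamma=(A_1,\dots,A_n,B_1,\dots,B_n)$. Let $p_{ij}(\theta,\gamma)$ be the law of $Y_{ij}$, with true value $p^0_{ij}$. Let $\ell=\sum_{i<j}\ell_{ij}$ be the log-likelihood of these variables, and define
$$\mathcal K(\theta,\gamma)=\mathbb E\ell(\theta_0,\gamma_0)-\mathbb E\ell(\theta,\gamma)=\sum_{i<j}\mathrm{KL}\big(p^0_{ij}\,\|\,p_{ij}(\theta,\gamma)\big).$$

In the *probit model*, $H$ is standard bivariate normal with correlation $\rho$. Define
$$s_{ij}=(\pi_{ij}+\pi_{ji}+\alpha)/2,\qquad t_{ij}=(\pi_{ij}-\pi_{ji})/2 .$$

**Lemma 2.1.** *In the probit model with given $(\alpha,\rho)$, the law of $Y_{ij}$ is a smooth function of $(s_{ij}^2,t_{ij})$. This function is bi-Lipschitz on bounded sets.*

### 2.2 Discrete heterogeneity

Agent $i$ has a label $z_i\in\mathcal Z=\{1,\dots,K^A\}\times\{1,\dots,K^B\}$. The label $(l,l')$ means that $A_i=a_l$ and $B_i=b_{l'}$, where $a_1=0$. Let $\delta$ collect $\theta$ and the free group values. We call $\delta$ *ordered* if both lists of group values are nondecreasing. We write $\ell(\delta,z)$ and $\mathcal K(\delta,z)$ for the corresponding functions.

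The *full ML estimator* maximizes $\ell(\delta,z)$ over ordered $\delta$ and all $z$. The *oracle* $\hat\delta^{\rm or}$ maximizes $\ell(\delta,z_0)$. The number of misclassified agents is $m(z)=\#\{i:z_i\ne z_{0i}\}$. Finally, let
$$\kappa_{ij}(u,u')=\mathrm{KL}\big(p^0_{ij}\,\|\,p_{ij}(\delta_0;z_i=u,z_j=u')\big),\qquad D_n=\min_i\min_{u\ne z_{0i}}\sum_{j\ne i}\kappa_{ij}(u,z_{0j}).$$

### 2.3 Identification

The likelihood is constant in the direction $\iota=(1,\dots,1,-1,\dots,-1)$ of $\gamma$. We therefore use the distance $d(\gamma,\gamma')=\min_{a\in\mathbb R}\|\gamma-\gamma'-a\iota\|_1$.

**Assumption 2.1.** $H$ has a positive density and is three times continuously differentiable in all arguments. The covariates are nonrandom and uniformly bounded. The parameter spaces are a compact box $\Theta$ for $\theta$ and compact intervals $\mathbb A\ni0$ and $\mathbb B$ for the effects.

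**Assumption 2.2.** $K^A$ and $K^B$ are known. The true $\delta_0$ is interior, does not depend on $n$, and has strictly increasing group values. The share of each sender group and each receiver group has a positive limit.

**Assumption 2.3.** For all large $n$ and all $(\theta,\gamma)\in\Theta\times\mathbb A^n\times\mathbb B^n$,
$$\mathcal K(\theta,\gamma)\ge c\,\{n^2\|\theta-\theta_0\|^2+d(\gamma,\gamma_0)^2\}.$$

We call a sequence of models *regular* if it satisfies these assumptions. The first two are essentially Hoshino's. The third strengthens H-Assumption 3.1, which requires only a unique maximizer of $\mathbb E\ell$.

Hoshino uses two further conditions. H-Assumption 3.2 requires $\mathbb E\ell(\theta,\cdot)$ to have a unique maximizer with $A_1=0$ for every $\theta$ near $\theta_0$. H-Assumption 3.3 bounds the Hessian, and its part (i) needs a correction. The direction $\iota$ with its first entry set to zero changes only agent 1's dyads but has squared length $2n-1$. The eigenvalue that part (i) bounds below is thus $O(1/n)$ in every model.

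We remove the direction $\iota$ and read the assumption as follows. For some $\varepsilon>0$, w.p.a.1, whenever $\|\theta-\theta_0\|\le\varepsilon$ and $\|\gamma-\gamma_0\|_\infty\le\varepsilon$,
$$-(\dot\theta,\dot\gamma)^\top\nabla^2\ell(\theta,\gamma)(\dot\theta,\dot\gamma)\ge c\,(n^2\|\dot\theta\|^2+n\|\dot\gamma\|^2)\quad\text{for all }\dot\theta\text{ and all }\dot\gamma\perp\iota. \tag{2.1}$$
This implies part (ii) as printed.

**Remark 2.2.** Assumption 2.3 follows from three conventional conditions:

- (a) $\mathcal K/n^2$ is bounded away from zero whenever $\|\theta-\theta_0\|+d(\gamma,\gamma_0)/n$ is.
- (b) Inequality (2.1) holds for $\mathbb E\ell$.
- (c) For each $\varepsilon>0$, a bounded change of size at least $\varepsilon$ in one agent's true effects gives $\mathcal K\ge c_\varepsilon n$.

Indeed, by (a) and a shift we may assume that $\|\theta-\theta_0\|+\|\gamma-\gamma_0\|_1/n$ is small. If $h$ agents have errors above $\varepsilon$, then (c) and Lipschitz continuity give $\mathcal K\ge chn$. Resetting these agents to their true values changes $\mathcal K$ by at most $Chn$ and $d$ by at most $Ch$, after which (b) applies. The models of the next section satisfy Assumption 2.3 but violate (c).

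## 3 Lower Bounds

### 3.1 Hidden-community models

Consider the probit model with one covariate, $\beta_0=1$, and any rational $\alpha_0>0$ and $\rho_0\in(-1,1)$.

Let $X_i\in\{-1,0,1\}$ satisfy $X_i\equiv i+1\pmod 3$, and let $M_x=\{i\le n:X_i=x\}$. Given $r_1,\dots,r_4$, let $r(\cdot)$ be the odd function on $\mathbb Z$ with period 10 and $r(l)=r_l$ for $l=1,\dots,4$. Put $\zeta_{ij}=r(i-j)$.

For a gap $\Delta>0$ and a set $U\subset M_0$, let $b_*=-(3\Delta+\alpha_0)/2$ and define
$$\begin{aligned}Z_{ij}&=\zeta_{ij}-\Delta(X_i-X_j),\\ A_{0i}&=\Delta\,(1+X_i-\mathbf 1\{i\in U\}),\\ B_{0i}&=b_*+\Delta\,(1-X_i-\mathbf 1\{i\in U\}).\end{aligned}$$
Take $\mathbb A=[-\Delta/8,\,17\Delta/8]$ and $\mathbb B=b_*+\mathbb A$. When $k=|U|$ satisfies $2\le k\le\sqrt n$, we call this a *hidden-community model*.

There are three sender groups and three receiver groups, each with limiting share $1/3$, and $A_{01}=0$. At the truth, $t_{ij}=\zeta_{ij}$, and
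$$s_{ij}=\Delta/2,\quad-\Delta/2,\quad-3\Delta/2\qquad\text{when the dyad has }0,\ 1,\ 2\text{ members in }U. \tag{3.1}$$

**Theorem 3.1 (Regularity).** *There are rationals $r_1,\dots,r_4$ such that, for every sufficiently small rational $\Delta>0$ and a sufficiently small box $\Theta$ around $\theta_0$, the following hold for large $n$, with constants independent of $U$.*

*(i) Every sequence of hidden-community models is regular, and $ck\le D_n\le Ck$.*

*(ii) H-Assumptions 2.1–2.3, 3.1, 3.2 and 3.4 hold, as does (2.1). The oracle information per dyad has a positive definite limit.*

*(iii) There is a selection rule, depending only on the dyad's own payoff indices, under which the pairs $(g_{ij},g_{ji})$ are independent. Their law is $Q'_{\zeta_{ij}}$ if $i,j\in U$ and $Q_{\zeta_{ij}}$ otherwise, for fixed laws satisfying $Q'_r\le2Q_r$.*

We fix these choices from now on. The selection rule matters only for estimators that distinguish mutual links from empty dyads. For estimators based on one-way links, the bounds below hold under every rule. They also hold if $\delta_0$ is known and the estimated groups are renamed in the most favorable way.

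### 3.2 A bound for all estimators

**Theorem 3.2.** *Let $2\le k\le\frac12\log_2n$, and draw $U$ uniformly from the $k$-subsets of $M_0$. For any estimators $\hat z$ and $\hat\gamma$ based on the whole network,*
$$\Pr\{m(\hat z)\le k/2\}\to0,\qquad\Pr\{\|\hat\gamma-\gamma_0\|_\infty<\Delta/2\}\to0 .$$

By averaging, each estimator fails along some deterministic sequence of sets $U$. The uniform consistency claim in H-Theorem 3.1(iv) is therefore false as stated. H-Theorems 3.2(iii) and 3.3, on the uniform rate and exact recovery, are false when the Hessian condition is read as (2.1). The gap lies in the proof of H-Theorem 3.1(iv), which treats $o_P(1)$ errors as smaller than a margin that is itself $O(1/n)$.

The failure of the first-step ML estimator does not require $U$ to change with $n$. Take $U=\{2,32\}$. Agents congruent to 2 modulo 30 have identical covariates, and the estimator, with ties broken symmetrically, treats them alike. Its error probability thus equals that for a random pair from this class, to which the proof of Theorem 3.2 applies.

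### 3.3 Bounds for fast estimators

The planted clique problem is to distinguish the random graph $G(\nu,1/2)$ from the same graph with a clique added on $k$ uniformly chosen vertices. The size $k$ is given. We use two unproved hypotheses.

**(PC)** For no sequence $k=o(\sqrt\nu)$ does a randomized polynomial-time test have both error probabilities tending to zero. This is the planted clique conjecture; see Brennan and Bresler (2019).

**(SPC)** For some $\varepsilon\in(0,1/2)$ and $k=\lceil\nu^\varepsilon\rceil$, no randomized test running in time $\nu^{o(\ln\nu)}$ has both error probabilities at most $1/3$ (Manurangsi, Rubinstein and Schramm, 2021).

**Theorem 3.3.**

*(i) Assume (PC). Let $k/\ln n\to\infty$ and $k=o(\sqrt n)$, and let $U$ be uniform of size $k$. Then no polynomial-time estimator has $m(\hat z)\le k/10$ w.p.a.1. In particular, none has $m(\hat z)=o_P(\sqrt n)$ along every sequence of hidden-community models.*

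*(ii) Assume (PC). No polynomial-time estimator has $n(\hat\alpha-\hat\alpha^{\rm or})\overset p\to0$ along every such sequence.*

*(iii) Assume (SPC). No estimator running in time $n^{o(\ln n)}$ has $m(\hat z)=O_P(\ln n)$ along every such sequence.*

Part (ii) covers estimators that never form groups, such as bias-corrected fixed-effects estimators. It holds because two scales coincide. Overlooking $U$ shifts the efficient estimate of $\alpha$ by about $-2\alpha_0\Delta^2k^2/n^2$, while its standard error is of order $1/n$. The shift becomes relevant at $k\asymp\sqrt n$, which is the conjectured threshold for detecting cliques.

## 4 Upper Bounds

We return to general regular models. The algorithms take the constants in the assumptions as given. Statements about running time presume that $H$ can be evaluated to polynomial accuracy in polynomial time, as it can in the probit model.

### 4.1 Full ML estimation

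**Theorem 4.1.** *In every regular sequence of models, the full ML estimator satisfies*
$$m(\hat z)+n\|\hat\delta-\delta_0\|\le C\ln n\quad\text{w.p.a.1},\qquad n\|\hat\delta-\hat\delta^{\rm or}\|\overset p\to0 .$$
*An estimator with both properties can be computed in time $n^{O(\ln n)}$.*

By Theorem 3.2, the order $\ln n$ is optimal. Under (SPC), so is the order of the exponent in the running time. Oracle equivalence holds even where exact recovery is impossible.

The algorithm repeatedly halves a bound on the number of errors. Each round uses sampling to linearize a quadratic objective, following Arora, Karger and Karpinski (1999) and Barman (2018).

### 4.2 Polynomial-time estimation

**Theorem 4.2.** *For every $\varepsilon>0$, there is a polynomial-time estimator that, in regular sequences of probit models, satisfies $m(\hat z)+n\|\hat\delta-\delta_0\|\le n^{1/2+\varepsilon}$ w.p.a.1.*

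Under (PC), the exponent $1/2$ is optimal. The estimator uses a semidefinite hierarchy in the style of Lovász and Schrijver (1991), analyzed by conditioning as in Barak, Raghavendra and Steurer (2011). Related results concern semirandom cliques of size $n^{1/2+\varepsilon}$ (Buhai, Kothari and Steurer, 2023) and problems with a constraint on every pair of variables (Anand, Lee and Sharma, 2025). In our model, Lemma 2.1 supplies such a constraint for every dyad, whatever the covariates.

### 4.3 Exact recovery

Given $(\hat\delta,\hat z)$, reassign each agent once:
$$\check z_i\in\arg\max_{u\in\mathcal Z}\sum_{j\ne i}\ell_{ij}(\hat\delta;u,\hat z_j).$$

**Theorem 4.3.** *In a regular sequence, suppose that $m(\hat z)+n\|\hat\delta-\delta_0\|\le h_n$ w.p.a.1, where $h_n\ge\ln n$. If $D_n\ge Ch_n$ for a sufficiently large $C$, then $\check z=z_0$ w.p.a.1. In the probit model,*
$$D_n\ge c\min_i\sum_{j\ne i}(s_{ij}-\bar s_i)^2,$$
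*where $s_{ij}$ is evaluated at the truth and $\bar s_i$ is its average over $j\neq i$.*

This completes the table in the Introduction. If each agent's index $s_{ij}$ has variance across partners bounded away from zero, then $D_n\asymp n$, and exact recovery is possible in polynomial time. Variation in $t_{ij}$ alone is not enough, as the hidden-community models show.

## 5 Conclusion

Large, well-separated groups do not guarantee exact recovery in the pairwise game. Over regular probit models, the optimal number of errors is of order $\ln n$. Under (PC), its optimal polynomial-time exponent is $1/2$, and oracle equivalence throughout the class requires superpolynomial time.

Several limitations remain. First, the hard models are special, since some agents must have nearly constant $s_{ij}$. Second, the upper bounds need Assumption 2.3, and the polynomial-time bound needs normal shocks and loses a factor $n^\varepsilon$. Third, we do not decide whether Hoshino's three-step estimator, computed exactly, is equivalent to the oracle. Under (PC), it cannot both have this property throughout the class and be computable in polynomial time.

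# Appendix

## A Notations and Standard Inequalities

Under Assumption 2.1, all cell probabilities are bounded away from zero. Hence $\ell_{ij}$ and its first three derivatives are bounded, and $\mathrm{KL}(p\|p')\asymp\|p-p'\|^2$. Each dyad's log-likelihood ratio is therefore bounded by $C\sqrt{\mathrm{KL}}$.

Let $L$ be the log-likelihood ratio of a fixed alternative to the truth over any set of dyads, and let $-K$ be its mean. Hoeffding's inequality gives
$$\Pr(L>-K/2+x)\le e^{-cK-cx},\qquad x\ge0. \tag{A.1}$$

We also use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $N\times N$ matrices $\Xi_l$ with $\|\Xi_l\|\le b$ and $\|\sum\mathbb E\Xi_l^2\|\le V$,
$$\Pr\Big(\Big\|\sum\Xi_l\Big\|\ge x\Big)\le2N\exp\{-x^2/(2V+2bx/3)\}. \tag{A.2}$$

For the models of Section 3, put $\sigma_0=\Delta/2$. Let $\langle f_r\rangle$ denote the average of $f_r$ over $r=r(0),\dots,r(9)$. Periodicity gives, for every $i$,
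$$\sum_{j\ne i}f_{\zeta_{ij}}=(n-1)\langle f_r\rangle+O(\max_r|f_r|). \tag{A.3}$$

Let $p_r(\theta,\sigma,\tau)$ be the law of $Y_{ij}$ when $|s_{ij}|=\sigma$ and $t_{ij}=\beta r+\tau$. Let $\dot\ell_r$ be its score for $(\theta,\sigma)$ at $(\theta_0,\sigma_0,0)$. Define
$$J=\langle\mathbb E\,\dot\ell_r\dot\ell_r^\top\rangle,\qquad\psi_r=e_\alpha^\top J^{-1}\dot\ell_r,$$
where $e_\alpha$ selects the $\alpha$ coordinate. Let $\mu_r$ be the mean of $\psi_r$ under $p_r(\theta_0,3\sigma_0,0)$, and put $\mu=\langle\mu_r\rangle$.

## B Proofs of Theorems

### Proof of Lemma 2.1

The variables $\epsilon^\pm=(\epsilon_{ij}\pm\epsilon_{ji})/2$ are independent normals with variances $(1\pm\rho)/2$. The event $y_{ij}=1$ has probability
$$P(s,t)=\Pr\{\epsilon^-+|\epsilon^+-s|\le t-\alpha/2\},$$
and the event $y_{ji}=1$ has probability $P(s,-t)$. The function $P$ is even and entire in $s$, so it is smooth in $q=s^2$. Clearly $\partial_tP>0$.

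Let $f$ and $V$ be the density and variance of $\epsilon^+$. For $x>0$,
$$\partial_q\Pr(|\epsilon^+-s|\le x)=-f(x)e^{-s^2/(2V)}\sinh(sx/V)/s<0,$$
including in the limit $s=0$. Thus $\partial_qP<0$.

These signs make the Jacobian of $(q,t)\mapsto(P(s,t),P(s,-t))$ nonsingular. They also give injectivity: if $q$ rises, preserving the first coordinate requires $t$ to rise, while preserving the second requires $t$ to fall. A smooth injection with nonsingular Jacobian is bi-Lipschitz on compact rectangles. ∎

### Two lemmas for the construction

**Lemma B.1.** *The rationals $r_1,\dots,r_4$ can be chosen so that, for all small $\Delta$, $J$ is nonsingular and $\mu=-2\alpha_0\Delta^2+O(\Delta^4)\ne0$.*

*Proof.* Put $w=(1+\rho)/(1-\rho)$ and use the coordinates
$$\tilde\beta=\beta\sqrt{1+w},\qquad\tilde\alpha=\alpha\sqrt{1+w},\qquad w,\qquad q=(1+w)\sigma^2 .$$
Then $P=G(\tilde\beta r-\tilde\alpha/2,w,q)$, where $G(x,w,q)=\mathbb E\,\Phi(x-|\sqrt w\,\mathsf N-\sqrt q|)$ and $\mathsf N$ is standard normal.

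As a function of $s=\sqrt q$, $G$ is even and satisfies the heat equation $\partial_s^2G=2\partial_wG$. Writing $G_0=G(x,w,0)$, we obtain the power series expansion
$$G=G_0+q\,\partial_wG_0+\tfrac16q^2\,\partial_w^2G_0+O(q^3).$$

We claim that, at $\theta_0$, the functions
$$f_1=r\,\partial_xG_0,\qquad f_2=\partial_xG_0,\qquad f_3=\partial_wG_0,\qquad f_4=\partial_w^2G_0$$
of $r\in\mathbb R$ are linearly independent. We have $G_0=2\int_0^\infty\Phi(x-e)\phi_w(e)\,de$, where $\phi_w$ is the $N(0,w)$ density. As $x\to-\infty$,
$$f_2\sim2\phi_w(0)\phi_1(x)/|x|,\qquad f_3,f_4=O(\phi_1(x)/x^2).$$
A linear relation therefore has zero coefficients on $f_1$ and $f_2$.

Differentiate the remaining relation in $x$ and take Fourier transforms. This shows that a combination of $\partial_w\phi_w$ and $\partial_w^2\phi_w$ vanishes on $(0,\infty)$. These two functions equal $\phi_w$ times polynomials of degrees 2 and 4, which proves the claim.

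Choose four rational points at which $f_1,\dots,f_4$ have a nonsingular evaluation matrix, and call them $r_1,\dots,r_4$. On the design points,
$$\partial_wP=f_3+qf_4+O(q^2),\qquad\partial_qP=f_3+\tfrac13qf_4+O(q^2).$$
Hence, as $q\to0$, the vectors $\partial_{\tilde\beta}P$, $\partial_{\tilde\alpha}P$, $\partial_wP$ and $(\partial_wP-\partial_qP)/q$ converge to linearly independent limits. In particular, $J$ is nonsingular for small $\Delta$.

Tripling $\sigma$ changes $P$ by
$$8qf_3+\tfrac{40}3q^2f_4+O(q^3)=16q\,\partial_wP-8q\,\partial_qP+O(q^3).$$
Now $\mu$ is the $\alpha$ coefficient in the least-squares projection, with weights $1/p_r$, of the change in $p_r$ on the derivatives of $p_r$. By the uniform independence just shown, the $\tilde\alpha$ coefficient is $O(q^3)$ and the $w$ coefficient is $16q+O(q^2)$. Since $\alpha=\tilde\alpha(1+w)^{-1/2}$ and $q=(1+w)\Delta^2/4$,
$$\mu=-\frac{\alpha_0}{2(1+w)}\,16q+O(q^2)=-2\alpha_0\Delta^2+O(\Delta^4).\qquad∎$$

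For a set $V$ of agents, write $\chi^V_i=1-4\cdot\mathbf 1\{i\in V\}$.

**Lemma B.2.** *Let $n$ be large, $2\le|U|\le\sqrt n$, $\omega>0$ and $S\in\mathbb R^n$. Put $e_{ij}=|S_i+S_j|-\omega|\chi^U_i+\chi^U_j|$. Then*
$$\min_\pm\|\pm S-\omega\chi^U\|_1^2\le C\sum_{i<j}e_{ij}^2 .$$

*Proof.* By scaling, take $\omega=1$. Let $E=\sum_{i<j}e_{ij}^2$. Some $i_0\notin U$ has $\sum_je_{i_0j}^2\le4E/n$. Each other $S_j$ is within $|e_{i_0j}|$ of one of the numbers $\pm2-S_{i_0}$. Hence there are a number $y$ and a set $I\subset U^c$ with $|I|\ge n/3$ and $\sum_{j\in I}(S_j-y)^2\le4E/n$.

Summing over pairs in $I$ gives $n^2(|y|-1)^2\le CE$. After changing the sign of $S$ if necessary, we have $\sum_{j\in I}(S_j-1)^2\le CE/n$.

Let $V=\{i:S_i<-1\}$. For any $i$ and any $j\in I\setminus\{i\}$,
$$|S_i-\chi_i^V|=\big||S_i+1|-2\big|\le|e_{ij}|+|S_j-1| .$$
Squaring and summing gives $\|S-\chi^V\|^2\le CE/n$. Let $N$ be the number of pairs contained in exactly one of $U$ and $V$. Then
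$$16N=\sum_{i<j}\big(|\chi_i^V+\chi_j^V|-|\chi_i^U+\chi_j^U|\big)^2\le CE .$$
We have $N\ge\binom{|U\setminus V|}2+\binom{|V\setminus U|}2$. Also $N\ge1$ if $V\ne U$, because $|U|\ge2$. Together these give $N\ge|U\triangle V|^2/16$. Finally,
$$\|S-\chi^U\|_1\le\sqrt n\,\|S-\chi^V\|+4|U\triangle V|\le C\sqrt E.\qquad∎$$

### Proof of Theorem 3.1

*Step 1: selection.* Let $L_1$ and $L_0$ be the probabilities that $(1,1)$ and $(0,0)$, respectively, is the unique equilibrium. Let $L_*>0$ be the probability of multiplicity.

At $s=0$, the map $(\epsilon_{ij},\epsilon_{ji})\mapsto(-\epsilon_{ji},-\epsilon_{ij})$ shows that $L_0=L_1$. For small $\Delta$, therefore, $|L_0-L_1|<L_*$ on all dyads. Under multiplicity, select $(1,1)$ independently with probability $\frac12+(L_0-L_1)/(2L_*)$.

Then $(1,1)$ and $(0,0)$ are equally likely, so the law of $Y_{ij}$ determines that of $(g_{ij},g_{ji})$. Lemma 2.1 and (3.1) give the laws $Q_r$ and $Q'_r$. They have the same positive limit as $\Delta\to0$, so $Q'_r\le2Q_r$ for small $\Delta$. This proves (iii). Fix such a $\Delta$, small enough also for Lemma B.1.

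*Step 2: coordinates.* Set
$$S_i=(A_i+B_i)/2+\alpha/4,\qquad T_i=(A_i-B_i)/2-\beta\Delta X_i .$$
Then $s_{ij}=S_i+S_j$ and $t_{ij}=\beta\zeta_{ij}+T_i-T_j$. Moving along $\iota$ adds a constant to $T$, so we normalize $\sum_iT_i=0$. At the truth, $S=(\sigma_0/2)\chi^U$ and $T=0$.

We work on $\Gamma=\{|S_i|\le R,\ |T_i-T_j|\le R\text{ for all }i,j\}$, with $R$ large enough to contain the parameter space strictly. The loss $\mathcal K$ is invariant under $S\mapsto-S$. Write $\eta=\|\theta-\theta_0\|$, which we take to be small.

*Step 3: one dyad.* Let
$$\varphi_r(\theta,\sigma,\tau)=\mathrm{KL}\big(p_r(\theta_0,\sigma_0,0)\,\|\,p_r(\theta,\sigma,\tau)\big).$$
By Lemma 2.1, $\varphi_r(\theta_0,\cdot,\cdot)$ vanishes on $[0,2R]\times[-R,R]$ only at $(\sigma_0,0)$, where its Hessian is positive definite. The implicit function theorem gives $\sigma_\theta=\sigma_0+O(\eta)$ with $\langle\partial_\sigma\varphi_r(\theta,\sigma_\theta,0)\rangle=0$.

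Let $(\lambda_r,\lambda'_r)=O(\eta)$ be the gradient in $(\sigma,\tau)$ at that point. On the whole rectangle,
$$\varphi_r(\theta,\sigma_\theta+e,\tau)-\varphi_r(\theta,\sigma_\theta,0)\ge\lambda_re+\lambda'_r\tau+c(e^2+\tau^2). \tag{B.1}$$
In a fixed neighborhood of $(e,\tau)=0$, this is Taylor's theorem. Outside it, the left side exceeds a positive constant once $\eta$ is small.

Exchanging the two agents shows that $\lambda_r$ is even in $r$ and $\lambda_r'$ is odd. Both have average zero. The loss of a dyad inside $U$ satisfies (B.1) around $3\sigma_\theta$, with different linear coefficients that are also $O(\eta)$.

*Step 4: summing over dyads.* Put $\omega=\sigma_\theta/2$, $S^\theta=\omega\chi^U$ and $\xi=S-S^\theta$. With $e_{ij}$ as in Lemma B.2, let
$$\mathcal E=\sum_{i<j}\{e_{ij}^2+(T_i-T_j)^2\}.$$
Choose the sign of $S$ given by that lemma. Since $\sum_{i<j}(T_i-T_j)^2=n\|T\|^2$,
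$$\|\xi\|_1+\|T\|_1\le C\sqrt{\mathcal E}. \tag{B.2}$$

We bound the sum of the linear terms in (B.1). Using $\lambda,\lambda'$ also for the dyads inside $U$ causes an error of at most $C\eta k\sqrt{\mathcal E}$. By (A.3), the $\lambda'$ terms sum to $O(\eta\|T\|_1)$.

For the $\lambda$ terms, define
$$\varrho(x,y)=|x+y|-|x+\omega|-|y+\omega|+2\omega .$$
This function is 2-Lipschitz in each argument. It vanishes if either argument equals $\omega$, or if both are nonnegative. Hence $|\varrho(x,y)|\le(2/\omega)|x-\omega||y-\omega|$. We can write
$$e_{ij}=f_i+f_j+\{\varrho(S_i,S_j)-\varrho(S_i^\theta,S_j^\theta)\},\qquad|f_i|\le|\xi_i| .$$
By (A.3), the additive part contributes $O(\eta\|\xi\|_1)$. The term in braces is bounded in absolute value by

- $C|\xi_i||\xi_j|$ if $i,j\notin U$;
- $2|\xi_j|$ if $i\in U$ and $j\notin U$;
- $2|\xi_i|+2|\xi_j|$ if $i,j\in U$.

Its contribution is thus at most $C\eta(\|\xi\|_1^2+k\|\xi\|_1)$. By (B.2), all linear terms together are at most $C\eta(\mathcal E+k\sqrt{\mathcal E})$ in absolute value. For small $\eta$, it follows that
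$$\mathcal K(\theta,S,T)-\mathcal K(\theta,S^\theta,0)\ge c\,\mathcal E-C\eta^2k^2. \tag{B.3}$$

Since $J$ is nonsingular, $\langle\varphi_r(\theta,\sigma_\theta,0)\rangle\ge c\eta^2$. The dyads outside $U$ therefore give $\mathcal K(\theta,S^\theta,0)\ge cn^2\eta^2$. As $k^2\le n$,
$$\mathcal K(\theta,S,T)\ge c\,(n^2\eta^2+\mathcal E). \tag{B.4}$$

*Step 5: Assumption 2.3.* If no sign change was needed in (B.2), then $d(\gamma,\gamma_0)\le C(\sqrt{\mathcal E}+n\eta)$.

Otherwise, the average of $A_i+B_j$ over $i\in M_{-1}$ and $j\in M_1$ equals $b_*-\Delta+O(\eta+\sqrt{\mathcal E}/n)$. On $\mathbb A^n\times\mathbb B^n$, this average is at least $b_*-\Delta/4$. Hence $\sqrt{\mathcal E}\ge cn$, and the same bound on $d$ holds trivially.

Now (B.4) gives Assumption 2.3, and with it H-Assumption 3.1.

*Step 6: one agent.* Suppose that only agent $i$ departs from $(S^\theta,0)$, moving to $(S_i,T_i)$. Then $e_{ij}$ takes one value for $j\in U$ and one for $j\notin U$. Each occurs at least $k/2$ times. The identity
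$$(S_i+\omega)^2-(S_i-3\omega)^2=8\omega(S_i-\omega)$$
shows that $|\xi_i|$ is at most $C$ times the sum of their absolute values. By (A.3), the linear terms in (B.1) sum to $O(\eta k)$. The loss therefore rises by at least
$$ck(\xi_i^2+T_i^2)-C\eta k. \tag{B.5}$$
At $\eta=0$, this gives $D_n\ge ck$. Giving a member of $U$ the label of $M_0\setminus U$ changes the law of only $k-1$ dyads, so $D_n\le Ck$.

*Step 7: H-Assumption 3.2.* Fix $\theta$, and let $(S,T)$ minimize the loss over $\Gamma$, with the sign as in (B.2). By (B.3), $\|\xi\|_1+\|T\|_1\le C\eta k$.

Resetting agent $i$ to $(S_i^\theta,0)$ stays in $\Gamma$, so it cannot lower the loss of that agent's dyads. In this comparison, replace all other agents' values by $(S^\theta_j,0)$. This changes each side by at most $C\eta k$. Then (B.5) gives $\xi_i^2+T_i^2\le C\eta$ for every $i$.

On this convex set, each dyad's loss is strictly convex in $(S_i+S_j,T_i-T_j)$. The minimizer over $\Gamma$ is thus unique up to the sign of $S$. For small $\eta$, the solution near $S^\theta$, shifted so that $A_1=0$, lies in the parameter space. By the calculation in Step 5, no shift of the other solution does. This proves uniqueness.

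*Step 8: the Hessian.* Near the truth, $e_{ij}=\pm(\xi_i+\xi_j)$, so $\mathcal E\ge(n-2)(\|\xi\|^2+\|T\|^2)$. Expanding (B.4) to second order gives (2.1) for the expected Hessian at the truth.

Use the coordinates $(\sqrt n\,\dot\theta,\dot\gamma)$. The centered Hessian is then a sum of independent bounded matrices with $V=O(n)$ in (A.2), so its norm is $O_P(\sqrt{n\ln n})$. Moving each parameter by at most $\varepsilon$ changes the Hessian by at most $C\varepsilon n$ in norm. This proves (2.1).

The empirical distribution of $(X_i,X_j,\zeta_{ij})$ converges, and only $o(n^2)$ dyads meet $U$. Hence the oracle information per dyad converges. Its limit is positive definite by Assumption 2.3. The remaining conditions hold by construction. ∎

### Proof of Theorem 3.2

Let $\nu=|M_0|$. Intersect each of the three estimated sender groups with $M_0$. If $m(\hat z)\le k/2$ under some naming of the groups, one of these sets $\hat U$ satisfies $|\hat U\triangle U|\le k/2$.

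By Theorem 3.1(iii), the law of the network given $U$ is at most $2^{k^2/2}$ times the product law $\bigotimes Q_{\zeta_{ij}}$, which does not depend on $U$. At most $(\nu+1)^{k/2}$ sets lie within distance $k/2$ of a given set. The probability in question is therefore at most
$$3\cdot2^{k^2/2}\,\frac{(\nu+1)^{k/2}}{\binom\nu k}\le3\left(\frac{n^{1/4}k\sqrt{\nu+1}}{\nu}\right)^k\to0 .$$
If $\|\hat\gamma-\gamma_0\|_\infty<\Delta/2$, then $\{i\in M_0:\hat A_i<\Delta/2\}=U$, and the same bound applies. ∎

### A uniform likelihood inequality

Let $\mathcal G$ be an $n^{-3}$-net of polynomial size in the set of ordered $\delta$. Replacing $\delta$ by its nearest point in $\mathcal G$ changes $\ell$ and $\mathcal K$ by $O(1/n)$.

**Lemma B.3.** *In a regular sequence, the following hold.*

*(i) For all ordered $\delta$ and all $z$, $\mathcal K(\delta,z)\ge c\{n^2\|\delta-\delta_0\|^2+m(z)^2\}$.*

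*(ii) W.p.a.1, simultaneously for all such $(\delta,z)$,*
$$\ell(\delta_0,z_0)-\ell(\delta,z)\ge\tfrac12\mathcal K(\delta,z)-C\ln^2n .$$

*(iii) W.p.a.1, $-\nabla^2\ell(\cdot,z_0)$ has eigenvalues at least $cn^2$ in a fixed neighborhood of $\delta_0$. If $\mathcal I$ is the total oracle information, then*
$$\hat\delta^{\rm or}-\delta_0=\mathcal I^{-1}\nabla\ell(\delta_0,z_0)+o_P(1/n)=O_P(1/n).$$

*Proof.* (i) Let $d$ be the distance from $\gamma_0$ of the effects given by $(\delta,z)$, attained at the shift $a$. If $d\ge\varepsilon n$ for a small fixed $\varepsilon$, the claim follows from Assumption 2.3 and boundedness.

Otherwise, each true sender group $l$ contains an agent whose fitted effect is within $Cd/n$ of $a_{0l}+a$. These fitted values are strictly increasing in $l$, so they are $a_1,\dots,a_{K^A}$. Taking $l=1$ gives $|a|\le Cd/n$. The same argument applies to the receiver groups.

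All group values are thus within $Cd/n$ of the truth. Each misclassified agent contributes at least half the smallest gap to $d$, so $m(z)\le Cd$. Now apply Assumption 2.3.

(ii) At most $(n|\mathcal Z|)^m$ labelings have $m$ errors, and $\sum_m(n|\mathcal Z|)^me^{-cm^2}\le e^{C\ln^2n}$. Apply (A.1), with $x$ a large multiple of $\ln^2n$, and take a union bound over $\mathcal G$ and $z$.

(iii) For $z=z_0$, part (i) needs no ordering. The argument for (ii) then gives consistency of the oracle. Part (i) also bounds the eigenvalues of $\mathcal I$ below by $cn^2$. The score and the centered Hessian at $\delta_0$ are $O_P(n)$, and third derivatives are $O(n^2)$. Taylor's theorem completes the proof. ∎

### Proof of Theorem 3.3

Given a graph on $\nu$ vertices, put $n=3\nu$ and identify the vertices with $M_0$. Generate the dyads independently:

- for an edge $\{i,j\}$, draw from $Q'_{\zeta_{ij}}$;
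- for a non-edge in $M_0$, draw from $2Q_{\zeta_{ij}}-Q'_{\zeta_{ij}}$;
- for every other dyad, draw from $Q_{\zeta_{ij}}$.

A graph with a clique planted on $U$ is mapped to the hidden-community model with set $U$. The sampling probabilities are finitely many Gaussian integrals. Computing them to accuracy $n^{-3}$ takes polynomial time and changes the output law by $o(1)$ in total variation.

A convergence that holds along every sequence of sets $U$ holds uniformly in $U$, since we may take the worst set for each $n$.

*Parts (i) and (iii).* Suppose that $m(\hat z)\le k/10$ w.p.a.1. Form the three sets $\hat U$ as in the proof of Theorem 3.2. Declare a clique if one of them has at least $0.9k$ vertices and edge density at least $3/4$.

If a clique is planted, then w.p.a.1 one of these sets has at least $0.9k$ vertices, at least nine tenths of which lie in $U$. Its density is at least $0.81-o(1)$. In $G(\nu,1/2)$, the probability that any set passes is at most
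$$\sum_{j\ge0.9k}\nu^j\exp\left\{-\tfrac18\tbinom j2\right\}\to0.$$
This contradicts (PC).

If $m(\hat z)=o_P(\sqrt n)$ uniformly, then $m(\hat z)\le\varepsilon_n\sqrt n$ w.p.a.1 uniformly, for some $\varepsilon_n\to0$. Take $k=\lceil\max(10\varepsilon_n\sqrt n,\ln^2n)\rceil$. For (iii), use the same test with $k=\lceil\nu^\varepsilon\rceil$.

*Part (ii).* Let $\bar\psi=\binom n2^{-1}\sum_{i<j}\psi_{\zeta_{ij}}(Y_{ij})$. We claim that, for uniformly drawn $U$ and uniformly in $2\le k\le\sqrt n$,
$$n(\hat\alpha^{\rm or}-\alpha_0)=n\bar\psi-\mu k^2/n+o_P(1). \tag{B.6}$$

Let $\mathsf S_{ij}$ and $\mathcal I_\varnothing$ be the dyad score and total information for $\delta$ when $U$ is empty. In that model, $\delta$ reparametrizes $\theta$ and the values of $(S,T)$ on the three sets $M_x$. The family $p_r(\theta,\sigma,0)$ is a submodel. Hence $\psi_{\zeta_{ij}}=h^\top\mathsf S_{ij}$ for a fixed vector $h$.

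For any direction $\dot\delta$, the score $\dot\delta^\top\mathsf S_{ij}$ combines the $\theta$, $\sigma$ and $\tau$ scores of $p_r$, with coefficients $\dot\theta$, $\dot S_i+\dot S_j$ and $\dot T_i-\dot T_j$. The covariance of $\psi_r$ with the $\theta$ score averages to $e_\alpha$. Its covariance with the $\sigma$ score is even in $r$ and averages to zero. Its covariance with the $\tau$ score is odd in $r$. By (A.3),
$$\mathcal I_\varnothing h=\tbinom n2e_\alpha+O(n).$$
Since $\mathcal I=\mathcal I_\varnothing+O(kn)$, it follows that $\binom n2\mathcal I^{-1}e_\alpha=h+o(1)$.

The dyads meeting $U$ contribute $O_P(\sqrt{kn})=o_P(n)$ to the true oracle score. On all other dyads, that score equals $\mathsf S_{ij}$. Lemma B.3(iii) therefore gives
$$n(\hat\alpha^{\rm or}-\alpha_0)=n\tbinom n2^{-1}\sum_{i<j,\ i,j\notin U}\psi_{\zeta_{ij}}(Y_{ij})+o_P(1).$$

The omitted terms of $\bar\psi$ have mean zero for dyads with one member in $U$, and mean $\mu_{\zeta_{ij}}$ for dyads inside $U$. Their centered sum is $O_P(\sqrt{kn})$.

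Residues modulo 10 are equidistributed in $M_0$, and $\mu_r$ is even in $r$. Thus, over the draw of $U$, the sum of $\mu_{\zeta_{ij}}$ over dyads inside $U$ has mean $\binom k2(\mu+o(1))$. Its variance is $O(k^3+k^4/n)=o(n^2)$. This proves (B.6).

Now suppose that $\hat\alpha$ is equivalent to the oracle and computable in polynomial time. The statistic $\mathsf T=n(\hat\alpha-\alpha_0-\bar\psi)$ is computable to accuracy $o(1)$ in polynomial time. By (B.6), there is $\varepsilon_n\to0$ with $\varepsilon_n\ge1/n$ such that, uniformly in $k$,
$$|\mathsf T+\mu k^2/n|\le\varepsilon_n\quad\text{w.p.a.1}.$$

Planting a clique of size two changes $G(\nu,1/2)$ by $o(1)$ in total variation, because the likelihood ratio is twice the edge density. Hence, without a clique, $|\mathsf T|\le C\varepsilon_n$ w.p.a.1.

Take $k=\lceil\varepsilon_n^{1/4}\sqrt n\rceil=o(\sqrt\nu)$, so that $k^2/n\gg\varepsilon_n$. By Lemma B.1, we can fix a rational $c_0\in(0,|\mu|)$. Declare a clique when $|\mathsf T|>c_0k^2/n$. Both error probabilities vanish, contradicting (PC). ∎

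### Proof of Theorem 4.1

*Step 1: statistical properties.* Consider any list of labelings, possibly random, that contains $z_0$ w.p.a.1. Let $(\hat\delta,\hat z)$ maximize $\ell$ over ordered $\delta$ and this list, up to $o(1)$. This covers the full ML estimator.

Lemma B.3 gives $\mathcal K(\hat\delta,\hat z)\le C\ln^2n$ w.p.a.1, and hence the first assertion. Since KL is comparable to squared distance, we also have $\mathcal K(\delta_0,\hat z)\le C\ln^2n$.

For a fixed $z$ with $m(z)\le C\ln n$, let $\Lambda_z(\delta)=\ell(\delta,z)-\ell(\delta,z_0)$. This sum involves at most $Cn\ln n$ dyads, so its Hessian is $O(n\ln n)$.

A score has mean zero under its own law. Each term of $\nabla\Lambda_z(\delta_0)$ therefore has mean $O(\kappa_{ij}(z_i,z_j)^{1/2})$. By Cauchy–Schwarz, the total mean is at most $C\{n\ln n\cdot\mathcal K(\delta_0,z)\}^{1/2}$. Hoeffding's inequality and a union bound over $e^{C\ln^2n}$ labelings show that, w.p.a.1, all the centered gradients are at most $C(n\ln^3n)^{1/2}$.

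Consequently, w.p.a.1, $\Lambda_{\hat z}$ varies by $o(1)$ on the ball $\|\delta-\delta_0\|\le C\ln n/n$. This ball contains $\hat\delta$ and $\hat\delta^{\rm or}$, and the latter is ordered. From $\ell(\hat\delta,\hat z)\ge\ell(\hat\delta^{\rm or},\hat z)-o(1)$, we obtain
$$\ell(\hat\delta,z_0)\ge\ell(\hat\delta^{\rm or},z_0)-o(1).$$
Lemma B.3(iii) now gives $n\|\hat\delta-\hat\delta^{\rm or}\|\overset p\to0$.

*Step 2: a search routine.* Fix $\delta$, and encode a labeling by its indicator vector $\mathbf x\in\{0,1\}^{n|\mathcal Z|}$. Then $\ell=\frac12\mathbf x^\top W\mathbf x$, where $W$ is symmetric, has bounded entries $\ell_{ij}(\delta;u,u')$, and has zero diagonal blocks.

This expression is affine in each agent's block. Any point of the product of simplices can therefore be rounded to a labeling, one agent at a time, without lowering $\ell$.

Suppose that the current $\mathbf x$ has at most $h$ errors, so that $v_0=\mathbf x_0-\mathbf x$ has $\|v_0\|_1\le2h$. Then $v_0$ is the mean of a random vector whose values are $0$ or $\pm2h$ times a coordinate vector. By Hoeffding's inequality, some average $\tilde v$ of $\lceil C\varepsilon^{-2}\ln n\rceil$ such vectors satisfies $\|W(\tilde v-v_0)\|_\infty\le\varepsilon h$.

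Enumerate all $n^{O(\ln n)}$ possible averages. For each, maximize the linear function $(\mathbf x+\tilde v/2)^\top Wv$ subject to
$$\mathbf x+v\text{ lying in the product of simplices},\qquad\|v\|_1\le2h,\qquad\|W(v-\tilde v)\|_\infty\le\varepsilon h .$$
On this set, the objective is within $\varepsilon h^2$ of $\ell(\mathbf x+v)-\ell(\mathbf x)$. For one of the averages, $v_0$ is feasible. Rounding all solutions and keeping the best gives a labeling $z'$ with
$$\ell(\delta,z')\ge\ell(\delta,z_0)-2\varepsilon h^2. \tag{B.7}$$

*Step 3: the list.* Let $\delta^*$ be the point of $\mathcal G$ nearest $\delta_0$. At $\delta^*$, Lemma B.3 and (B.7) give $m(z')^2\le C\varepsilon h^2+C\ln^2n$. For a small fixed $\varepsilon$ and a large constant $C_1$, this implies $m(z')\le h/2$ whenever $h\ge C_1\ln n$.

For each $\delta\in\mathcal G$, start from any labeling with $h=n$. Repeat the routine, halving $h$ each time, until $h<C_1\ln n$. List all labelings that differ from one of the outputs in at most $C_1\ln n$ positions.

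This list has size $n^{O(\ln n)}$ and contains $z_0$ w.p.a.1. Maximize $\ell$ over $\mathcal G$ and the list, and apply Step 1. ∎

### Proof of Theorem 4.2

*Step 1: two facts about dyads.* Call $u$ *wrong* for $i$ if $u\ne z_{0i}$. Let $u\ne\tilde u$ be wrong for $i$, and let $u'$ be wrong for $j$. We claim that, for some $c_1>0$,
$$\kappa_{ij}(u,u')+\kappa_{ij}(u,z_{0j})+\kappa_{ij}(z_{0i},u')\ge c_1, \tag{B.8}$$
$$\kappa_{ij}(u,z_{0j})+\kappa_{ij}(\tilde u,z_{0j})\ge c_1. \tag{B.9}$$

Changing one agent's label moves $(s_{ij},t_{ij})$ by a vector of length at least $c$, and the two agents' changes add. By Lemma 2.1, both claims hold unless all the changes in $t$ involved are small. In that case, let $a,\tilde a,a'$ be the changes in $s$ caused by $u,\tilde u,u'$. Those involved, and $a-\tilde a$ in the case of (B.9), are bounded away from zero. With $F(a)=(s+a)^2-s^2$,
$$F(a+a')-F(a)-F(a')=2aa',\qquad\tilde aF(a)-aF(\tilde a)=a\tilde a(a-\tilde a).$$
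Lemma 2.1 again gives both claims.

By (B.9), each agent has at most one wrong label with $\sum_j\kappa_{ij}(u,z_{0j})<c_1(n-1)/2$. Call it the *twin* label, and call the other wrong labels *remote*.

*Step 2: a pilot.* For each $\delta\in\mathcal G$, run the routine in the proof of Theorem 4.1 once with $h=n$. Replace its last constraint by $\|W(v-\tilde v)\|_1\le\varepsilon n^2$.

By a variance bound, averages of $O(\varepsilon^{-2})$ vectors now suffice, so the running time is polynomial. Since $\|v\|_\infty\le1$, inequality (B.7) still holds. For any prescribed $\varepsilon_0>0$, we thus obtain pilot labelings such that the one at $\delta^*$ has at most $\varepsilon_0n$ errors w.p.a.1.

*Step 3: the estimator.* A *pseudo-law* $\mathsf P$ consists of laws $\mathsf P_i$ on $\mathcal Z$ and laws $\mathsf P_{ij}$ on $\mathcal Z^2$ with those marginals. We require the formal second-moment matrix of $(1,\mathbf x)$ to be positive semidefinite. A pseudo-law defines expectations $\tilde{\mathbb E}$ of quadratic functions of $\mathbf x$.

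Given $\delta$ and an integer $L$, a pseudo-law has *level 0* if $\tilde{\mathbb E}\ell(\delta,z)\ge L$ and its expected number of disagreements with the pilot is at most $\varepsilon_0n$. It has *level $l\ge1$* if, for every $i$,
$$\mathsf P=\sum_{u:\,\mathsf P_i(u)>0}\mathsf P_i(u)\,\mathsf P^{i,u},$$
where $\mathsf P^{i,u}$ has level $l-1$ and gives agent $i$ the label $u$ surely.

The levels are convex and nested. After multiplying each conditional pseudo-law by its weight, finding a pseudo-law of level $l\geq1$ is a semidefinite program of size $n^{O(l)}$. Solving it to accuracy $2^{-n}$ suffices, since conditionals of weight below $n^{-4}$ can be discarded in each sum below at a cost of $o(1)$. We suppress these errors.

Fix a constant $l$. For each $\delta\in\mathcal G$ and each of the $O(n^2)$ possible values of $L$, find a pseudo-law of level $l+1$ if one exists. Round $\tilde{\mathbb E}\mathbf x$ to a labeling without lowering $\frac12\mathbf x^\top W\mathbf x$. Return the pair $(\delta,z)$ with the highest likelihood.

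We analyze $\delta=\delta^*$ and $L=\lfloor\ell(\delta^*,z_0)\rfloor$. The point mass at $z_0$ is then feasible at every level. Below, $\mathcal K$ means $\sum_{i<j}\kappa_{ij}(z_i,z_j)$.

*Step 4: noise.* Let $\bar W=W-\mathbb EW$ at $\delta_0$. By (A.2) and Hoeffding's inequality, $\|\bar W\|$ and $\|\bar W\mathbf x_0\|_\infty$ are at most $C\sqrt{n\ln n}$ w.p.a.1. With $v=\mathbf x-\mathbf x_0$,
$$\ell(\delta_0,z)-\ell(\delta_0,z_0)=-\mathcal K+\mathbf x_0^\top\bar Wv+\tfrac12v^\top\bar Wv .$$
Here $\|\tilde{\mathbb E}v\|_1=2\tilde{\mathbb E}m$, and $\tilde{\mathbb E}vv^\top$ is positive semidefinite with trace $2\tilde{\mathbb E}m$. Every pseudo-law of level 0 therefore satisfies
$$\tilde{\mathbb E}\mathcal K\le\lambda_n\tilde{\mathbb E}m+2,\qquad\lambda_n=C\sqrt{n\ln n}. \tag{B.10}$$
It also satisfies $\tilde{\mathbb E}m\le2\varepsilon_0n$, by the pilot constraint.

*Step 5: few agents are very likely to be wrong.* Let $\mathsf P$ have level 1. Let $w_i$ and $f_i$ be the probabilities that $i$ has the twin label and a remote label, respectively.

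If $u$ is remote, the expected loss of $i$'s dyads under $\mathsf P^{i,u}$ is at least $c_1(n-1)/2-C\varepsilon_0n$. This exceeds $cn$ for small $\varepsilon_0$. Hence
$$n\sum_if_i\le C\,\tilde{\mathbb E}\mathcal K. \tag{B.11}$$

Draw $\vartheta$ uniformly from $(2/3,3/4)$. Give $i$ the twin label if $w_i>\vartheta$, and the true label otherwise.

Both $i$ and $j$ can receive twin labels only if $w_i,w_j>2/3$, in which case $\mathsf P_{ij}(\text{twin},\text{twin})\ge1/3$. The probability that only $i$ receives one is at most
$$12(w_i-w_j)_+\le12\{\mathsf P_{ij}(\text{twin},\text{true})+f_j\}.$$
By (B.11), the expected loss of this labeling is at most $C\tilde{\mathbb E}\mathcal K$. Lemma B.3(i) then gives $(\#\{i:w_i>3/4\})^2\le C\tilde{\mathbb E}\mathcal K$. Also, $(\#\{i:f_i>1/8\})^2\le8n\sum_if_i$.

Let $V(\mathsf P)$ be the set of agents that are wrong with probability above $7/8$. We have shown that
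$$|V(\mathsf P)|^2\le C\,\tilde{\mathbb E}\mathcal K. \tag{B.12}$$

*Step 6: a recursion.* Let $N_l$ be the larger of $\lambda_n$ and the supremum of $\tilde{\mathbb E}m$ over level $l$. Take $\mathsf P$ of level $l\ge2$. Positive semidefiniteness gives
$$(\tilde{\mathbb E}m)^2\le\tilde{\mathbb E}m^2=\tilde{\mathbb E}m+\sum_{i\ne j}\ \sum_{u,u'\text{ wrong}}\mathsf P_{ij}(u,u').$$

Terms with $\kappa_{ij}(u,u')\ge c_1/3$ total at most $C\tilde{\mathbb E}\mathcal K$. By (B.8) and symmetry, the other terms total at most twice the sum of $\mathsf P_i(u)$ over triples $(i,u,j)$ with $\kappa_{ij}(u,z_{0j})\ge c_1/3$.

If $j\notin V(\mathsf P^{i,u})$, then $\mathsf P_i(u)\le8\mathsf P_{ij}(u,z_{0j})$. These triples again total at most $C\tilde{\mathbb E}\mathcal K$. By (B.10) and (B.12), the remaining triples total at most
$$\sum_i\sum_{u\text{ wrong}}\mathsf P_i(u)\,|V(\mathsf P^{i,u})|\le C\sqrt{\lambda_nN_{l-1}}\ \tilde{\mathbb E}m .$$
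Using (B.10) once more gives $N_l\le C\sqrt{\lambda_nN_{l-1}}$. Since $N_1\le n$,
$$N_l\le C\lambda_n(n/\lambda_n)^{2^{1-l}}.$$
For a sufficiently large constant $l$, this is $o(n^{1/2+\varepsilon})$, with $\varepsilon$ as in the theorem.

*Step 7: rounding.* At level $l+1$,
$$\tilde{\mathbb E}m^2=\sum_i\sum_{u\text{ wrong}}\mathsf P_i(u)\,\tilde{\mathbb E}^{i,u}m\le N_l^2.$$
With $W$ evaluated at $\delta^*$ and $\bar v=\tilde{\mathbb E}v$,
$$|\ell(\tilde{\mathbb E}\mathbf x)-\tilde{\mathbb E}\ell|=\tfrac12\big|\bar v^\top W\bar v-\tilde{\mathbb E}\,v^\top Wv\big|\le C\,\tilde{\mathbb E}m^2\le CN_l^2 .$$
The rounded labeling thus has likelihood at least $\ell(\delta_0,z_0)-CN_l^2$, and so does the pair returned. Lemma B.3 gives $m(\hat z)+n\|\hat\delta-\delta_0\|\le CN_l$. ∎

### Proof of Theorem 4.3

W.p.a.1, each reassignment criterion is within $Ch_n$ of $\sum_j\ell_{ij}(\delta_0;u,z_{0j})$. By (A.1), the latter is larger at the true label than at a given wrong label by at least $D_n/2$, except with probability $e^{-cD_n}$. A union bound over agents and labels proves the first claim.

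For the second, a wrong label for $i$ moves every $(s_{ij},t_{ij})$ by the same vector $(a,\tau)$, whose length is at least $c$. By Lemma 2.1,
$$\sum_{j\ne i}\kappa_{ij}(u,z_{0j})\ge c\sum_{j\ne i}\{\tau^2+a^2(2s_{ij}+a)^2\}\ge c\,(a^2+\tau^2)\sum_{j\ne i}(s_{ij}-\bar s_i)^2,$$
where the last step uses the boundedness of $s_{ij}$. ∎

## References

Alon, N., Krivelevich, M. and Sudakov, B. (1998). Finding a large hidden clique in a random graph. *Random Structures & Algorithms* 13.

Anand, A., Lee, E. and Sharma, A. (2025). Min-CSPs on complete instances. *SODA*.

Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58.

Barak, B., Raghavendra, P. and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Barman, S. (2018). Approximating Nash equilibria and dense subgraphs via an approximate version of Carathéodory's theorem. *SIAM Journal on Computing* 47.

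Berry, S. (1992). Estimation of a model of entry in the airline industry. *Econometrica* 60.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. arXiv:1902.07380.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*.

Bresnahan, T. and Reiss, P. (1990). Entry in monopoly markets. *Review of Economic Studies* 57.

Buhai, R.-D., Kothari, P. and Steurer, D. (2023). Algorithms approaching the threshold for semi-random planted clique. *STOC*.

Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research* 17.

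Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Optimal estimators and tests for reciprocal effects. arXiv:2601.01325.

Gao, W. Y., Li, M. and Xu, Z. (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.

Graham, B. (2017). An econometric model of network formation with degree heterogeneity. *Econometrica* 85.

Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. *COLT*.

Hoshino, T. (2020). A pairwise strategic network formation model with group heterogeneity: With an application to international travel. arXiv:2012.14886.

Lovász, L. and Schrijver, A. (1991). Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization* 1.

Manurangsi, P., Rubinstein, A. and Schramm, T. (2021). The strongish planted clique hypothesis and its consequences. *ITCS*; arXiv:2011.05555.

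Pelican, A. and Graham, B. (2020). An optimal test for strategic interaction in social and economic network formation between heterogeneous agents. arXiv:2009.00212.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Wang, W. and Su, L. (2021). Identifying latent group structures in nonlinear panels. *Journal of Econometrics* 220.

Yan, T., Jiang, B., Fienberg, S. and Leng, C. (2019). Statistical inference in a directed network model with covariates. *Journal of the American Statistical Association* 114.

Yan, Z., Li, J. and Zhang, Y. (2026). Penalized likelihood for dyadic network formation models with degree heterogeneity. arXiv:2605.00771.
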